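# WHEN MORE COMPONENTS HURT: LIMITS OF PCA FOR FIXED-DIMENSIONAL ENCODINGS IN MULTI-VECTOR RETRIEVAL

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Fixed-Dimensional Encoding (FDE) reduces MaxSim retrieval to inner-product search by hashing tokens into $B=2^k$ buckets. AC-FDE compresses each repetition of this encoding by PCA and justifies the step by its reconstruction error. We show that this guarantee cannot be upgraded to one on scores or rankings. Let $D$ be the number of retained components divided by the dimension of a bucket. Our lower bounds assume large $k$, a token dimension that is a large enough polynomial in $k$ and the bucket dimension, and a large fitting sample.

If documents have bounded length and contain one independent isotropic token among others, the score error on correlated query–document pairs reaches $D^{\Omega(1)}$ throughout $e^{C\log^2k}\le D\le B^{c}$, although MaxSim lies in $[-1,1]$. On an explicit two-token corpus with $k\equiv1\pmod4$, the error is $\sqrt D$ up to factors polynomial in $k$, from $D=\mathrm{poly}(k)$ until almost every nonzero component is kept. At specified ranks, an exact match is ranked below almost every other document while the reconstruction error tends to zero. On this corpus PCA needs $D\approx B/2$ to reach error $O(k^{-1/2})$, whereas the best blockwise orthogonal projection needs only $D=\exp(\widetilde\Theta(\sqrt{\log B}))$.

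## 1 INTRODUCTION

Multi-Vector Retrieval (MVR) keeps one vector per token and matches each query token to its most similar document token. The resulting **MaxSim score** is expressive but expensive to search. MUVERA [5] approximates it by one inner product. It hashes tokens into buckets, fills a document's empty buckets with nearby tokens, and concatenates independent **repetitions**. Its guarantee requires exponentially many buckets, so compression is a natural next step.

AC-FDE [1] compresses each repetition by **blockwise PCA** fitted to the documents. Its analysis bounds the stable rank, shows that PCA minimizes reconstruction error among blockwise orthogonal projections, and shows that a sample suffices to find the principal subspace [1, Theorems 5.1–5.3]. The effect on retrieval is measured experimentally. This leaves two questions. Can the analysis be extended to the scores? If not, would another projection do better?

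We answer both for many hash bits and high-dimensional tokens. First, we prove a **general lower bound**: one isotropic token in each document makes the score error of PCA a power of the retained rank, over a wide range of ranks. Second, we give a **tight example** in which the exponent is $1/2$ and the ranking is reversed. Third, we show that **fixed projections avoid the problem**. On the same example, they reduce the rank from $2^{k-O(1)}$ to $2^{\widetilde O(\sqrt k)}$ times the bucket dimension, which is optimal up to logarithmic factors in the exponent.

**Contribution** Earlier lower bounds [7; 8] identify instances that every low-dimensional encoding approximates poorly. We identify instances that projections of the same rank encode accurately, but on which the projection with the least reconstruction error produces unbounded score error. The bounds hold for any number of repetitions and any rule for selecting them.

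## 2 PRELIMINARIES

### 2.1 Multi-vector Retrieval and FDE

A document $P$ consists of at most $n$ unit vectors in $\mathbb R^d$. All scores are additive over query tokens, so we use one-token queries and write $\operatorname{MaxSim}(q,P)=\max_{p\in P}\langle q,p\rangle$.

Put $r=d_{\mathrm{proj}}$. A repetition draws a Gaussian matrix $G\in\mathbb R^{k\times d}$ and a sign matrix $\Psi\in\{\pm1\}^{r\times d}$. It sets $\phi(p)=\operatorname{sign}(Gp)$ and $\psi(p)=\Psi p/\sqrt r$. The buckets are the $B=2^k$ points of $\{\pm1\}^k$. A query is encoded as
$$f(q)=e_{\phi(q)}\otimes\psi(q)\in\mathbb R^B\otimes\mathbb R^r .$$
Block $b$ of the document vector $F(P)$ is $\psi$ applied to a convex combination of the tokens whose signatures are nearest to $b$. The combination may be random, but its law depends only on $b$, $\phi$ and those tokens. This covers the averaging and surrogate filling of [1].

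### 2.2 Blockwise Compression

Repetition $i$ is compressed by an orthogonal projection $\Pi_i$ of rank $E$. We write $D=E/r$, so no compression means $D=B$. The score is
$$s(q,P)=\frac1R\sum_{i=1}^R\langle\Pi_if_i(q),\Pi_iF_i(P)\rangle .$$
Blockwise PCA projects onto the top $E$ eigenvectors of a sample estimate of $\mathcal C_i=\mathbb E\,F_i(P)F_i(P)^\top$. We drop $i$ when discussing one repetition.

**Notation.** The norms $\|\cdot\|$, $\|\cdot\|_F$ and $\|\cdot\|_*$ are operator, Frobenius and nuclear. The letters $c,C$ denote positive universal constants. Throughout, $k$ exceeds a universal constant and $d\ge k^2$.

## 3 SETUP OVERVIEW

We model a corpus as a distribution over documents. Let $p=z/|z|$ with $z\sim N(0,I_d)$.

- A corpus **has an isotropic token** if $P=\{p\}\cup P'$, where $P'$ is nonempty, independent of $p$, and otherwise arbitrary.
- The **antipodal corpus** has $P=\{p,-p\}$.

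A query of correlation $x$ is $q=y/|y|$, where $y=xz+\sqrt{1-x^2}\,z'$ and $z'$ is a fresh standard Gaussian. Thus $x=0$ gives an unrelated query and $x=1$ an exact match. The **score error** is
$$\operatorname{Err}=\sup_{x\in[0,1]}\mathbb E_x\,\bigl|s(q,P)-\operatorname{MaxSim}(q,P)\bigr| .$$
The pair $(q,P)$ is drawn independently of the encoder. If the encoder is random, $\mathbb E_x$ also averages over it. Our lower bounds cover this case, because their proofs only average over repetitions.

**Definition 3.1.** Let $0<\delta\le1\le V$. A repetition with its projection is *$(\delta,V)$-admissible* if:

- **(A1)** $\|\Gamma-I\|\le\frac{\delta}{10(k+r)}$, where $d\,\Gamma$ is the Gram matrix of the $k+r$ rows of $G$ and $\Psi$.
- **(A2)** $\mathbb E\max_{p\in P}|\psi(p)|^4\le V^2$.
- **(A3)** $\Pi$ projects onto the top $E$ eigenvectors of a symmetric matrix $\widehat{\mathcal C}$ with $\|\widehat{\mathcal C}-\mathcal C\|_F\le B/E$.

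**Proposition 3.2.** *Draw $R^{(\mathrm{cand})}$ candidate repetitions and fit PCA to $N_s$ independent documents. Let $\beta\in(0,1)$ and $V^2=9nR^{(\mathrm{cand})}/\beta$. Suppose*
$$d\ge C\delta^{-2}(k+r)^2\Bigl(k+r+\ln\frac{R^{(\mathrm{cand})}}\beta\Bigr),\qquad N_s\ge \frac{3V^2E^2R^{(\mathrm{cand})}}{\beta}.$$
*Then, with probability at least $1-\beta$, every candidate is $(\delta,V)$-admissible.*

Appendix A gives the proof. Since the whole pool is admissible, no selection rule can avoid the bounds below.

## 4 A GENERAL LOWER BOUND FOR BLOCKWISE PCA

**Theorem 4.1.** *Suppose the corpus has an isotropic token and all repetitions are $(1,V)$-admissible. Put $\lambda=\ln(nkV)$. If $k\ge C\lambda$ and*
$$C\lambda\ln(k/\lambda)\le\ln D\le ck,$$
*then*
$$D^{c}\le\operatorname{Err}\le\sqrt{2VD}+1 .$$

The proof, in Appendix B, expands the mean score as a power series in $x$. Before compression this function has a sharp corner, where the isotropic token starts to win the query's bucket. The corner forces large Taylor coefficients. PCA preserves the early coefficients, but its rank is too small to carry the later ones that cancel them.

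**Remark 1.** Reconstruction error weights all buckets equally, so it controls the scores of unrelated queries. A query of constant positive correlation instead lands in a $B^{-\Omega(1)}$ fraction of the buckets, determined by the document. Splitting into blocks is not the cause, since the theorem includes $R=1$. Surrogate filling is essential: without it, $|F(P)|\le\sqrt n\max_{p\in P}|\psi(p)|$, which bounds the score independently of $D$.

## 5 A TIGHT EXAMPLE

### 5.1 The Error Grows as the Square Root of the Rank

On the antipodal corpus with odd $k$, the matrix $\mathcal C$ has rank $rB/2$ under (A1). Exact PCA is therefore lossless at $D=B/2$. The error nevertheless keeps growing until just before that point.

**Theorem 5.1.** *Consider the antipodal corpus with $k\equiv1\pmod4$ and $(k^{-17},V)$-admissible repetitions. If $k^{40}\le D\le(1-\frac1k)\frac B2$, then*
$$k^{-14}\sqrt D\le\operatorname{Err}\le\sqrt{2D}+1 .$$

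In this corpus, $F(P)$ is $\psi(p)$ times a translate of the majority function on the buckets. PCA keeps the largest Walsh coefficients of majority. Near the signature of $p$, these form an alternating sum with rapidly growing terms. The proof is in Appendix C.

### 5.2 Ranking Reversal

Large score errors need not change a ranking. Here they do. Write $k=2m+1$, and for $t<m/2$ put $D_t=\sum_{a=0}^t\binom{k+1}{2a+1}$.

**Theorem 5.2.** *In the setting of Theorem 5.1, let $D=D_t$ with $t<m/2$ odd. Draw independent documents $P=\{p,-p\}$ and $P^\circ$. With probability $1-O(1/k)$,*
$$s(p,P)\le-k^{-6}\sqrt D<s(p,P^\circ).$$
*At the same time, every repetition has occupancy score $0$ in the sense of [1, Eq. 3], stable rank $\operatorname{tr}\mathcal C/\|\mathcal C\|\le4kr$, a positive top-$E$ eigengap, and relative squared reconstruction error $O(t^{-1/2})$.*

The quantities analyzed in [1] thus give no warning, yet almost every document outranks the exact match.

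**Example 1.** The effect appears well before the constants in our theorems take hold. Take $k=9$, exact PCA, and the idealized case $\Gamma=I$. Formula (7) in Appendix C gives:

| $D$ (out of $B=512$) | Energy retained | Mean score of an exact match |
|---|---|---|
| 10 | 74.8% | $175/64\approx2.73$ |
| 130 | 93.1% | $-125/64\approx-1.95$ |
| 256 | 100% | $1$ |

## 6 BETTER BLOCKWISE PROJECTIONS

The next two constructions change only the projection. They use independent repetitions without selection and need no fitting. Both are proved in Appendix D.

**Theorem 6.1 (Merging buckets).** *Let $\Pi$ average over buckets that share their first $k'\ge1$ bits, so that $D=2^{k'}$. For every $q$ and every $P$ with at most $n$ tokens,*
$$\mathbb E\,|s(q,P)-\operatorname{MaxSim}(q,P)|\le\frac{\pi\sqrt{2k\ln(2n)}}{k'}+\sqrt{\frac2{rR}} .$$

At $D=B^c$, this is within a constant factor of the same bound without compression. At that rank, Theorem 4.1 gives PCA an error of $B^{\Omega(1)}$.

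**Theorem 6.2 (Optimal rank for the antipodal corpus).** *Let $k$ be odd.*

*(a) There is a fixed projection with $D\le\exp(C\sqrt k\ln^{3/2}k)$ such that $R\ge kD$ repetitions give, for all unit $q$ and $p$,*
$$\mathbb E\,\bigl|s(q,\{p,-p\})-|\langle q,p\rangle|\bigr|\le Ck^{-1/2}.$$

*(b) Suppose the repetitions satisfy (A1) with $\delta=1$, and let $d^{-1/2}\le\epsilon\le c$. Any orthogonal projections with $\operatorname{Err}\le\epsilon$ on the antipodal corpus have $D\ge e^{c/\epsilon}$.*

For error $Ck^{-1/2}$, the best value of $D$ is therefore $\exp(\widetilde\Theta(\sqrt k))$. In (a) the total dimension $RE$ can also be taken to be $r\exp(\widetilde O(\sqrt k))$. In the setting of Theorem 5.1, PCA needs $D>(1-\frac1k)\frac B2$ for this accuracy: part (b) excludes $D<k^{40}$, and Theorem 5.1 excludes the remaining range.

## 7 RELATED WORK

**Multi-vector retrieval** MUVERA [5] gives the uncompressed guarantee, and Theorem 6.1 adapts its argument. Jayaram [7] and Jayaram, Lin, Mirrokni and Woodruff [8] prove dimension lower bounds for all encodings, reaching $n^{c_\eta/\epsilon^{2-2\eta}}$ for each fixed $\eta\in(0,1)$ and $n\ge\mathrm{poly}(1/\epsilon)$. Agarwal et al. [2] give a separation for ranking. Those bounds use documents of growing length and do not distinguish between compressors. Theorems 4.1, 5.1 and 5.2 are specific to PCA and already apply with two tokens.

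**Spectral compression** Guo et al. [6] observed that reconstruction error is a poor objective for inner-product search. Loganathan et al. [9] measure the loss of neighbors under PCA. Modell [10] bounds the entrywise error of truncated positive semidefinite kernel matrices in fixed dimension, and reports slow decay on high-dimensional data. Truncating such a matrix cannot produce entries above its largest diagonal entry. The growth found here depends on the asymmetry between queries and documents.

**Fourier partial sums** The closest analytic precedent is the Pinsky phenomenon [13]: in dimension three and above, spherical partial sums of a ball's indicator fail to converge at its center. Theorem 5.2 is an analogue on the Boolean cube. We use the classical spectrum of majority [12] and the Chebyshev approximation of monomials [11; 14]. Theorem 6.2(b) is a standard application of Bernstein's theorem [3].

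## 8 CONCLUSION

Low stable rank, optimal reconstruction and an accurately estimated principal subspace do not imply accurate FDE retrieval. With many hash bits and high-dimensional tokens, PCA can make the score error as large as the square root of the retained rank, while fixed projections remain accurate. These results do not contradict the experiments of [1], which use few hash bits and learned embeddings. The constants in Theorem 4.1 are far from optimized, and we do not know whether its exponent can be raised to $1/2$.

## A BASIC ESTIMATES

We use four classical facts. In the first three [4], $\Phi$ is a real polynomial of degree at most $L$ with $|\Phi|\le1$ on $[-1,1]$.

- **(F1)** $|\Phi(u)|\le(2|u|)^L$ for real $|u|\ge1$ (Chebyshev).
- **(F2)** $|\Phi'|\le L^2$ on $[-1,1]$ (A. Markov).
- **(F3)** The coefficient of $u^j$ in $\Phi$ has magnitude at most $L^j/j!$ (V. Markov).
- **(F4)** For $L\ge1$, every polynomial of degree at most $L$ differs from $|u|$ by at least $c/L$ somewhere on $[-1,1]$ (Bernstein [3]).

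### A.1 Proof of Proposition 3.2

We show that each condition fails for a given candidate with probability at most $\beta/(3R^{(\mathrm{cand})})$.

The matrix $\Gamma$ is the empirical second moment of $d$ independent isotropic sub-Gaussian vectors in $\mathbb R^{k+r}$. By [15, Theorem 4.6.1], with probability at least $1-2e^{-u^2}$ we have $\|\Gamma-I\|\le C(\sqrt{k+r}+u)/\sqrt d$, provided this bound is at most one. This gives (A1).

For a fixed unit vector $p$, we have $\mathbb E_\Psi|\psi(p)|^4\le3$. The left side of (A2) therefore has mean at most $3n$, and Markov's inequality applies.

Given (A2),
$$\mathbb E\|\widehat{\mathcal C}-\mathcal C\|_F^2\le\frac{\mathbb E|F(P)|^4}{N_s}\le\frac{V^2B^2}{N_s}.$$
So (A3) fails with probability at most $V^2E^2/N_s$. ∎

### A.2 Comparison with Independent Coordinates

Put $\xi(y)=e_{\phi(y)}\otimes\psi(y)/\sqrt d$, which equals $(|y|/\sqrt d)f(q)$. Put $\rho=\frac2\pi\arcsin x$. Let $\chi_S(b)=\prod_{j\in S}b_j$, and define the noise operator by $\mathsf N_\rho\chi_S=\rho^{|S|}\chi_S$. We allow $x\in[-1,1]$.

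The Gaussian vector $\omega=(Gy,\Psi y,Gz,\Psi z)/\sqrt d$ has covariance $\left(\begin{smallmatrix}1&x\\x&1\end{smallmatrix}\right)\otimes\Gamma$. Write $\mathbb E^\circ$ for expectation when $\Gamma$ is replaced by $I$.

**Lemma A.1.** *Assume (A1). If $h\ge0$ is positively homogeneous of degree $0$ or $2$, then $|\mathbb Eh(\omega)-\mathbb E^\circ h(\omega)|\le\delta\,\mathbb E^\circ h(\omega)$. Moreover,*
$$\mathbb E_x\,\xi(z)\xi(y)^\top=\frac{x\,\mathsf N_\rho\otimes I+\Delta_x}{Br},\qquad\|\Delta_x\|\le\delta. \tag{1}$$

*Proof.* Let $\eta=\delta/(10(k+r))$. The true covariance lies between $1-\eta$ and $1+\eta$ times the ideal one. Compare the true density with the densities of these two rescaled ideal Gaussians, and use homogeneity to remove the rescaling. The two expectations then agree within a factor
$$\Bigl(\frac{1+\eta}{1-\eta}\Bigr)^{k+r+1}\le1+\delta .$$
For $|x|=1$, apply this argument to $(Gz,\Psi z)$ alone.

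In the ideal model, signatures are independent of projected coordinates. The $k$ pairs of signature bits are independent, each with correlation $\rho$. This gives the main term of (1). For unit $u,u'$, put $X=\langle u,\xi(z)\rangle$ and $Y=\langle u',\xi(y)\rangle$. Applying the first claim to $(X\pm Y)^2$ gives
$$|\mathbb EXY-\mathbb E^\circ XY|\le\tfrac\delta2\,\mathbb E^\circ(X^2+Y^2)=\frac{\delta}{Br}.\qquad∎$$

The length and direction of $y$ are independent, so $\Sigma:=\mathbb Ef(q)f(q)^\top=\mathbb E\xi(y)\xi(y)^\top$. By (1) with $x=1$,
$$\frac{1-\delta}{Br}I\preceq\Sigma\preceq\frac{1+\delta}{Br}I\preceq\frac2{Br}I. \tag{2}$$
Condition (A2) gives $\operatorname{tr}\mathcal C\le VB$. On the antipodal corpus $\operatorname{tr}\mathcal C=B$ for odd $k$, since $\mathbb E|\psi(p)|^2=1$. By Cauchy–Schwarz,
$$\mathbb E_x|\langle\Pi f(q),F(P)\rangle|\le\sqrt{\operatorname{tr}(\Pi\Sigma)\operatorname{tr}\mathcal C}\le\sqrt{2D\operatorname{tr}\mathcal C/B}.$$
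This proves the upper bounds in Theorems 4.1 and 5.1.

**Lemma A.2.** *Let $w=|y|/\sqrt d$ or $w=|y||z|/d$. For $x\in[0,1]$,*
$$|\mathbb E_x\,w\,(s-\operatorname{MaxSim})|\le4\operatorname{Err}+1/d,\qquad|\mathbb E_x\,ws|\le4\operatorname{Err}+2 .$$

*Proof.* We have $\mathbb Ew\le1$ and $\mathbb Ew^2\le3$. Gaussian concentration gives $\Pr[w>4]\le2e^{-d/2}$. Since $\|\psi\|^2\le d$, we always have $|s|\le d\sqrt B$. The event $w>4$ therefore contributes at most $\sqrt6\,e^{-d/4}(d\sqrt B+1)\le1/d$ to the first expectation, using $d\ge k^2$. Its complement contributes at most $4\operatorname{Err}$. The second bound follows from $|\operatorname{MaxSim}|\le1$. ∎

## B PROOF OF THEOREM 4.1

For one repetition, define
$$\sigma(x)=\mathbb E_x\langle\xi(y),F(P)\rangle,\qquad\tilde\sigma(x)=\mathbb E_x\langle\xi(y),\Pi F(P)\rangle .$$

### B.1 Two Lemmas

**Lemma B.1 (Taylor coefficients).** *Assume (A1) and $\operatorname{tr}\mathcal C\le VB$. Put $\nu_j=\binom{k+j}j$. On $[-1,1]$ there are expansions $\sigma=\sum_j\alpha_jx^j$ and $\tilde\sigma=\sum_j\tilde\alpha_jx^j$. For any orthogonal projection of rank $E$,*
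$$\sum_j|\tilde\alpha_j|\le\sqrt{2VD},\qquad|\alpha_j|\le2\sqrt{V\nu_j}. \tag{3}$$
*If (A3) also holds, then*
$$|\alpha_j-\tilde\alpha_j|\le5\nu_j\sqrt{V/D}. \tag{4}$$

*Proof.* Expand $\xi(y)$ and $\mathbb E[F(P)\mid z]$ in orthonormal Hermite polynomials. Let $\Xi_j$ and $Z_j$ have as columns their respective vector coefficients of total degree $j$. Parseval's identity and Jensen's inequality give
$$\sum_j\Xi_j\Xi_j^\top=\Sigma,\qquad\sum_jZ_jZ_j^\top\preceq\mathcal C .$$
A basis polynomial of degree $j$ has correlation $x^j$ between its values at $y$ and $z$, and distinct basis polynomials are uncorrelated. Hence $\alpha_j=\operatorname{tr}(\Xi_j^\top Z_j)$ and $\tilde\alpha_j=\operatorname{tr}(\Xi_j^\top\Pi Z_j)$. By Cauchy–Schwarz and (2),
$$\sum_j|\tilde\alpha_j|\le\sqrt{\operatorname{tr}(\Pi\Sigma)\operatorname{tr}\mathcal C}\le\sqrt{2VD}.$$

Next we bound the rank of $\Xi_j$. Each coordinate of $\xi$ is a function of $Gy$ times one of $r$ linear forms. Split each form into its part in the row space of $G$ and the orthogonal part. The degree-$j$ component of a coordinate is then a sum of two terms. The first is a degree-$j$ Hermite component on that $k$-dimensional space. The second is a degree-$(j-1)$ component on that space, times one of $r$ fixed forms. Therefore $\operatorname{rank}\Xi_j\le2r\nu_j$, and
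$$|\alpha_j|\le\sqrt{2r\nu_j}\,\|\Xi_j\|\,\|Z_j\|_F\le2\sqrt{V\nu_j}.$$

The $(E+1)$st eigenvalue of $\mathcal C$ is at most $VB/E$. Under (A3), Weyl's inequality thus gives $\|(I-\Pi)\mathcal C(I-\Pi)\|\le3VB/E$. It follows that
$$|\alpha_j-\tilde\alpha_j|\le2r\nu_j\,\|\Xi_j\|\,\|(I-\Pi)Z_j\|\le2r\nu_j\sqrt{\frac{6V}{rE}}\le5\nu_j\sqrt{V/D}.\qquad∎$$

**Lemma B.2 (The corner).** *Assume (A1), (A2), and a corpus with an isotropic token. Let $\kappa=\mathbb E|z|/\sqrt d\in[\frac12,1]$. There is a constant $\sigma_-$ such that $\sigma(x)$ is within $4\sqrt{nV}e^{-kx^2/40}$ of $\sigma_-$ for $x<0$, and within the same distance of $\kappa x$ for $x>0$.*

*Proof.* Condition on $P'$ and fix $p'\in P'$. In the ideal model, $\langle\phi(y),\phi(z)-\phi(p')\rangle$ is a sum of $k$ independent variables in $[-2,2]$, each of mean $\rho$. By Hoeffding's inequality and Lemma A.1, it fails to have the strict sign of $x$ with probability at most $2e^{-k\rho^2/8}\le2e^{-kx^2/20}$. Let $\mathcal B$ be the event that this happens for some $p'\in P'$. Then $\Pr[\mathcal B]\le2ne^{-kx^2/20}$.

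Suppose $x<0$. Outside $\mathcal B$, the token $p$ is not among those nearest to $\phi(y)$. We compare with $\langle\xi(y),F(P')\rangle$, whose mean $\sigma_-$ does not depend on $x$.

Suppose $x>0$. Outside $\mathcal B$, the token $p$ is the unique nearest one. We compare with $\langle\psi(y),\psi(p)\rangle/\sqrt d$, whose mean is $\kappa x$.

In both cases, after averaging over surrogate choices, the difference is at most $2|\xi(y)|\max_{u\in P}|\psi(u)|\,\mathbf 1_{\mathcal B}$. Since $\mathbb E|\xi(y)|^4\le3$, Hölder's inequality bounds its mean by $2\cdot3^{1/4}\sqrt{V\Pr[\mathcal B]}$. ∎

### B.2 Proof of the Lower Bound

Both lemmas survive averaging, so from now on $\sigma$, $\tilde\sigma$, $\sigma_-$ and the coefficients denote averages over repetitions.

Let $t$ be the largest integer in $[1,k]$ with $(2ek/t)^t\le D^{1/4}$. Choosing the constants in the theorem suitably makes both $t/\lambda$ and $k/t$ exceed any prescribed constant, and ensures $2V\le\sqrt D$. Maximality of $t$ gives
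$$\ln D\le16\,t\ln(k/t). \tag{5}$$
We also have $\nu_j\le D^{1/4}$ for $j\le t$, and $\nu_j\le(2ek/t)^j$ for $j>t$.

**Step 1: The uncompressed series has a large coefficient.** Put $h=\frac1{10}\sqrt{t/k}$, $\gamma=10^{-5}$ and $e_0=nVe^{-6\gamma t}$. Suppose that $|\alpha_j|h^j\le4^{-t}$ for all $\gamma t<j\le t$. By (3),
$$\sum_{j>t}|\alpha_j|h^j\le2\sqrt V\sum_{j>t}4^{-j}\le\sqrt V\,4^{-t}.$$
The polynomial $\Phi=\sum_{j\le\gamma t}\alpha_jx^j$ is therefore within $e_0$ of $\sigma$ on $[-h,h]$. By Lemma B.2, it is within $5e_0$ of $\sigma_-$ on $[-h,-h/2]$, and within $5e_0$ of $\kappa x$ on $[h/2,h]$.

The increasing affine map from $[-h,-h/2]$ onto $[-1,1]$ sends $h$ to $7$. By (F1), $|\Phi-\sigma_-|\le5e_014^{\gamma t}$ on $[-h,h]$. Comparing $\Phi(h)$ with $\Phi(h/2)$ yields
$$\frac1{40\sqrt k}\le\frac{\kappa h}2\le20\,nVe^{-3\gamma t}.$$
This is impossible when $t/\lambda$ is large. Hence some $j\in(\gamma t,t]$ satisfies
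$$|\alpha_j|>4^{-t}h^{-j}\ge4^{-t}(k/t)^{\gamma t/2}. \tag{6}$$

**Step 2: PCA preserves this coefficient.** By (4), $|\tilde\alpha_j|\ge|\alpha_j|-5$.

**Step 3: The coefficient forces a large score.** Put $L=\lceil\log_2D\rceil$ and $A=4\operatorname{Err}+3$. By (5), $t\le L\le25\,t\ln(k/t)$. By (3), the terms of $\tilde\sigma$ above degree $L$ contribute at most $1$ on $[0,\frac12]$. Lemma A.2 then shows that the degree-$L$ truncation is bounded by $A$ on that interval. Substitute $x=u^2/2$ and apply (F3):
$$|\tilde\alpha_j|\le A\,\frac{2^j(2L)^{2j}}{(2j)!}\le A\Bigl(\frac{4L}j\Bigr)^{2j}\le A\Bigl(\frac{4L}t\Bigr)^{2t}\le A\,\bigl(100\ln(k/t)\bigr)^{2t}.$$
Combine this with (6) and Step 2. When $k/t$ is large enough, we obtain $A\ge(k/t)^{\gamma t/4}\ge D^{\gamma/64}$, where the last inequality is (5). This proves the theorem. ∎

## C PROOFS OF THEOREMS 5.1 AND 5.2

### C.1 The Spectrum

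Let $k=2m+1$. Block $b$ of $F(\{p,-p\})$ is $\operatorname{sign}\langle b,\phi(p)\rangle\,\psi(p)$. Thus $F(P)=BMf(p)$ and $\mathcal C=B^2M\Sigma M$, where
$$M=\tfrac1B\bigl[\operatorname{sign}\langle b,b'\rangle\bigr]_{b,b'}\otimes I_r .$$
On $\chi_S\otimes\mathbb R^r$, the eigenvalue of $M$ is the Walsh coefficient of majority. By [12, Theorem 5.19], it vanishes for even $|S|$, and for $|S|=2a+1$ it equals
$$\mu_a=(-1)^a\mu_0\frac{\binom ma}{\binom{2m}{2a}},\qquad\mu_0=4^{-m}\binom{2m}m,\qquad\frac1{2k}\le\mu_0^2\le\frac1k . \tag{7}$$
Put $\ell_a=\binom k{2a+1}$ and $W_a=\ell_a\mu_a^2$. Then $\sum_aW_a=1$ and $\|M\|_F^2=r$. From (7),
$$\ell_a\mu_a=(-1)^a\frac{k\mu_0}{2a+1}\binom ma,\qquad\Bigl|\frac{\mu_{a+1}}{\mu_a}\Bigr|=\frac{2a+1}{2m-2a-1},\qquad W_a\ge\frac1{2k^2}. \tag{8}$$
The last bound uses $\binom{2m}{2a}=\sum_i\binom mi\binom m{2a-i}\le(2a+1)\binom ma^2$.

For the rest of this appendix $m$ is even. Then $\mu_a=\mu_{m-a}$, and $\mu_{a+1}^2\le(1-\frac1k)\mu_a^2$ for $a<m/2$.

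Set $D_{m/2}=B/2$, and choose $t$ with $D_{t-1}<D\le D_t$. Since $D_0=k+1$, we have $t\ge1$. Call an index $a$ *heavy*, *boundary* or *light* according as $\min(a,m-a)$ is less than, equal to or greater than $t$. The sum of $\ell_a$ over heavy and boundary indices is $D_t$. With $K=1/|\mu_t|$, it follows that
$$K\ge\sqrt{D_t}\ge\sqrt D,\qquad\ell_t|\mu_t|=W_tK\ge\frac K{2k^2}. \tag{9}$$

### C.2 What PCA Retains

Let $\Lambda_a$ project onto Walsh level $2a+1$, tensored with $\mathbb R^r$. Put $\theta_a=\operatorname{tr}(\Pi\Lambda_a)/(r\ell_a)\in[0,1]$, so that $\sum_a\theta_a\ell_a\le D$.

**Lemma C.1.** *With $\zeta=k^{-16}$,*
$$\sum_{\rm heavy}(1-\theta_a)\ell_a\mu_a^2\le k\zeta,\qquad\mu_t^2\sum_{\rm light}\theta_a\ell_a\le k\zeta,\qquad\mu_t^2\Bigl(D-\sum_a\theta_a\ell_a\Bigr)\le\zeta .$$

*Proof.* Put $v(\Pi)=\operatorname{tr}(\Pi M^2)/r=\sum_a\theta_aW_a$, and let $\Pi_0$ maximize $v$ among projections of rank $E$. By (2), $|\operatorname{tr}(\Pi'\mathcal C)/B-v(\Pi')|\le\delta$ for every orthogonal projection $\Pi'$. Condition (A3) and $\|\Pi-\Pi_0\|_F\le\sqrt{2E}$ then give
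$$v(\Pi_0)-v(\Pi)\le2\delta+\sqrt{2/E}\le\zeta .$$
The left side equals
$$\mu_t^2\Bigl(D-\sum_a\theta_a\ell_a\Bigr)+\sum_{\rm heavy}(1-\theta_a)\ell_a(\mu_a^2-\mu_t^2)+\sum_{\rm light}\theta_a\ell_a(\mu_t^2-\mu_a^2).$$
Every term is nonnegative. The differences of squares are at least $\mu_a^2/k$ for heavy $a$ and at least $\mu_t^2/k$ for light $a$. ∎

### C.3 Proof of Theorem 5.1

Average the $\theta_a$ over repetitions. This preserves Lemma C.1.

**Step 1: The mean score is close to a polynomial.** Let $w=|y||z|/d$. By (1), one repetition contributes to $\mathbb E_xws$ the value
$$B\,\mathbb E_x\langle\xi(y),\Pi M\xi(z)\rangle=\tfrac1r\operatorname{tr}\bigl(\Pi M(x\,\mathsf N_\rho\otimes I+\Delta_x)\bigr).$$
The $\Delta_x$ term has magnitude at most $\delta\|\Pi M\|_*/r\le\delta\sqrt D$.

Set $\theta'_a=1$ for heavy $a$, $\theta'_a=0$ for light $a$, and $\theta'_a=\theta_a$ otherwise. Define
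$$H(\rho)=\sum_{a=0}^m\theta'_a\ell_a\mu_a\rho^{2a+1}.$$
Lemma C.1 gives $\sum_a|\theta_a-\theta'_a|\ell_a|\mu_a|\le2k\zeta K$. Therefore
$$|\mathbb E_xws-xH(\rho)|\le3k^{-15}K. \tag{10}$$

**Step 2: A differential operator isolates the cutoff.** By (8), $H'(\rho)=k\mu_0\sum_a\theta'_a\binom ma(-\rho^2)^a$. Using $(a+1)\binom m{a+1}=(m-a)\binom ma$, we obtain
$$J:=(1-\rho^2)H''+2m\rho H'=2k\mu_0\sum_{a=0}^{m-1}(-1)^a(\theta'_a-\theta'_{a+1})(m-a)\binom ma\rho^{2a+1}.$$
Only $a\in\{t-1,\,t,\,m-t-1,\,m-t\}$ can contribute. We claim that some coefficient of $J$ has magnitude at least $K/(2k^3)$. By (8) and (9), $k\mu_0\binom mt\ge K/(2k^2)$. The coefficient at $a=t-1$ thus has magnitude at least $(1-\theta_t)K/k^2$.

If $t<m/2$, then $t+1$ is light, so the coefficient at $a=t$ has magnitude at least $\theta_tK/k^2$. One of these two coefficients proves the claim.

If $t=m/2$, there are no light indices, and $\sum_a(1-\theta_a)\ell_a\ge B/2-D\ge B/(2k)$. The heavy indices contribute at most $k\zeta K^2\le2k^3\zeta\ell_t\le B/(4k)$. Since $\ell_t\le B/2$, we get $1-\theta_t\ge1/(2k)$, which again proves the claim.

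**Step 3: The polynomial is large.** Use the supremum norm on $[\frac12,1]$. By (F2), differentiation has norm at most $4k^2$ on polynomials of degree at most $k$. Hence $\|J\|_\infty\le20k^4\|H\|_\infty$.

For each of the at most three other exponents $j$ occurring in $J$, apply the operator $\rho\frac{\mathrm d}{\mathrm d\rho}-j$, which has norm at most $5k^2$. Only the monomial from Step 2 remains, multiplied by a nonzero integer. Evaluating it at $\rho=1$ gives
$$\|H\|_\infty\ge\frac K{5000\,k^{13}}.$$
For $\rho\in[\frac12,1]$ we have $x\ge1/\sqrt2$. Now (10), Lemma A.2 and $K\ge\sqrt D\ge k^{20}$ imply $\operatorname{Err}\ge k^{-14}\sqrt D$ for large $k$. ∎

### C.4 Proof of Theorem 5.2

Here $D=D_t$, so $\Pi_0$ is the sum of $\Lambda_a$ over heavy and boundary indices.

**Step 1: The score under $\Pi_0$.** We have $B\langle f(p),\Pi_0Mf(p)\rangle=|\psi(p)|^2U$, where
$$U=\sum_{a=0}^t(-1)^au_a,\qquad u_a=\binom{k+1}{2a+1}|\mu_a| .$$
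For $a<t$ we have $m-a\ge a+4$. By (8),
$$\frac{u_{a+1}}{u_a}=\frac{m-a}{a+1}\cdot\frac{2a+1}{2a+3}\cdot\frac{2m-2a+1}{2m-2a-1}\ge\frac{(a+4)(2a+1)}{(a+1)(2a+3)}\ge1+\frac1k .$$
Since $t$ is odd, pairing consecutive terms and using (9) gives
$$U\le-(u_t-u_{t-1})\le-\frac{u_t}{k+1}\le-\frac K{4k^3}.$$

**Step 2: Passing to the fitted projection.** Fix one repetition. Because $D=D_t$, the last two bounds of Lemma C.1 give $\sum_{\rm boundary}(1-\theta_a)W_a\le(k+1)\zeta$. Therefore
$$\tfrac1r\|(\Pi-\Pi_0)M\|_F^2=\sum_{\rm heavy,\ boundary}(1-\theta_a)W_a+\sum_{\rm light}\theta_aW_a\le4k\zeta .$$
For any matrix $A$, its singular value decomposition and Cauchy–Schwarz give $\mathbb E|\langle f(p),Af(p)\rangle|\le\|\Sigma\|\,\|A\|_*$. The matrix $(\Pi-\Pi_0)M$ has rank at most $2E$, so
$$\mathbb E\,\bigl|B\langle f(p),(\Pi-\Pi_0)Mf(p)\rangle\bigr|\le\frac2r\sqrt{2E}\sqrt{4k\zeta r}\le k^{-7}K .$$
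Put $\tau=\frac1R\sum_i|\psi_i(p)|^2$. By Markov's inequality, $|s(p,P)-\tau U|\le k^{-6}K$ with probability at least $1-1/k$.

**Step 3: The ranking.** The variable $Y=\tau|z|^2/d$ is a positive semidefinite Gaussian quadratic form of mean one. Hence $\mathbb Ee^{-Y/u}\le(1+2/u)^{-1/2}$, which gives $\Pr[Y\le u]\le2\sqrt u$. Also $|z|^2\le4d$ except with probability $e^{-d/2}$. So $\tau\ge k^{-2}$ with probability $1-O(1/k)$. On this event and that of Step 2,
$$s(p,P)\le-\frac K{4k^5}+\frac K{k^6}\le-k^{-6}\sqrt D\le-k^{14}.$$
For the independent document, $\mathbb E\,s(p,P^\circ)^2\le\max_i\|\Sigma_i\|\operatorname{tr}\mathcal C_i\le2$. Chebyshev's inequality completes the ranking claim.

**Step 4: The remaining claims.** The tokens $p$ and $-p$ occupy different buckets, so the occupancy score is zero. By (2), $\mathcal C$ lies between $(1-\delta)\frac BrM^2$ and $(1+\delta)\frac BrM^2$. This gives the eigengap, and also $\operatorname{tr}\mathcal C/\|\mathcal C\|\le r/((1-\delta)\mu_0^2)\le4kr$.

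The relative squared reconstruction error is at most $\sum_{a>t}W_a+\zeta+\delta$. This is $O(t^{-1/2})$, because majority has Fourier weight $O(j^{-1/2})$ above degree $j$ [12, Chapter 5]. ∎

## D PROOFS OF THEOREMS 6.1 AND 6.2

### D.1 Proof of Theorem 6.1

Let $b$ agree with $\phi(q)$ on its first $k'$ bits and be uniform elsewhere. One repetition scores $\langle\psi(q),\psi(\bar p)\rangle$, where $\bar p$ is the average over $b$ of the token combination in block $b$. The vector $\bar p$ lies in the convex hull of $P$ and is independent of $\psi$.

For $p_j\in P$, put $\rho_j=\frac2\pi\arcsin\langle q,p_j\rangle$. Over the choice of $G$ and $b$, the variable $X_j=\langle b,\phi(p_j)\rangle$ is a sum of $k$ independent signs with total mean $k'\rho_j$. Hence $Y=\max_j|X_j-k'\rho_j|$ satisfies $\mathbb EY\le\sqrt{2k\ln(2n)}$.

Any token maximizing $X_j$ has $\rho_j\ge\max_i\rho_i-2Y/k'$. Since $\sin(\pi\rho/2)$ is $\frac\pi2$-Lipschitz,
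$$\mathbb E\,|\operatorname{MaxSim}(q,P)-\langle q,\bar p\rangle|\le\frac{\pi\sqrt{2k\ln(2n)}}{k'}. \tag{11}$$
The map $\psi$ adds an error of mean zero and variance at most $2/r$, independently across repetitions. This gives the second term. ∎

### D.2 Proof of Theorem 6.2

**Part (a).** Let $T_j$ be the Chebyshev polynomials, and let $Y$ be a sum of $m$ independent uniform signs. As in [11; 14], we use the identity $u^m=\mathbb E\,T_{|Y|}(u)$. Put $L=\lceil\sqrt{k\ln k}\rceil$ and
$$g(v)=\mathbb E\bigl[T_{|Y|}(1-v)\,\mathbf 1_{|Y|\le L}\bigr].$$
By Hoeffding's inequality, $|g(v)-(1-v)^m|\le2/k$ on $[0,1]$.

Each $T_j(1-v)$ equals one at $v=0$ and has only positive roots, so its coefficients alternate in sign. Discarding terms of the expectation can therefore only shrink each coefficient:
$$g(v)=\sum_{a\le L}\theta_a\binom ma(-v)^a,\qquad0\le\theta_a\le1 .$$
This is what allows an orthogonal projection to realize $g$. Let $\mathcal S$ contain any $\lfloor\theta_a\ell_a\rfloor$ sets of size $2a+1$ for each $a\le L$. Project onto $\operatorname{span}\{\chi_S:S\in\mathcal S\}\otimes\mathbb R^r$. Then $D=|\mathcal S|\le k^{2L+2}$.

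Fix $q$ and $p$. Put $x=\langle q,p\rangle$ and $\rho=\frac2\pi\arcsin x$. One repetition scores
$$\langle\psi(q),\psi(p)\rangle\sum_{S\in\mathcal S}\mu_{(|S|-1)/2}\,\chi_S(\phi(q))\chi_S(\phi(p)),$$
whose mean is $x\sum_a\lfloor\theta_a\ell_a\rfloor\mu_a\rho^{2a+1}$. Removing the floors changes this by at most $\sum_{a\le L}|\mu_a|\le2\mu_0$. By (8), the result is $xk\mu_0\int_0^\rho g(u^2)\,\mathrm du$. This is within $2\mu_0$ of the uncompressed mean $xk\mu_0\int_0^\rho(1-u^2)^m\,\mathrm du$. By (11) with $k'=k$, the total bias is $O(k^{-1/2})$.

The sum over $\mathcal S$ has magnitude at most $\sqrt D$, so one repetition has variance at most $3D$. Averaging $R\ge kD$ repetitions leaves variance at most $3/k$.

**Part (b).** Apply Lemma B.1 with $V=1$ and average over repetitions. The function $\tilde\sigma$ is even, because replacing $z$ by $-z$ leaves the document unchanged. For $w=|y|/\sqrt d$, the value $\mathbb E_x\,w\operatorname{MaxSim}=\mathbb E_x|\langle y,p\rangle|/\sqrt d$ is within $d^{-1/2}$ of $\kappa|x|$. By Lemma A.2, $\bigl|\tilde\sigma(x)-\kappa|x|\bigr|\le6\epsilon$ on $[-1,1]$.

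Truncate $\tilde\sigma$ at degree $L=\lceil\log_2(2+\sqrt{2D}/\epsilon)\rceil$. By (3), this changes it by at most $\epsilon$ on $[-\frac12,\frac12]$. Fact (F4) gives $L\ge c/\epsilon$. For $\epsilon$ below a universal constant, it follows that $D\ge e^{c'/\epsilon}$ with a universal $c'>0$. ∎
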